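# The Privacy Lifetime of Incremental ADMM with Random Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm PI-ADMM1 of Ye, Chen, Xiao, Skoglund and Poor protects each agent with a random initial state and one private step size per visit of the token. We determine how many cycles this protection lasts against an eavesdropper who reads the tokens exactly and knows the form of a local cost, but not its parameters. We assume dimension $p\ge2$, analytic costs with positive curvature below the penalty, and densities for the parameters and random numbers.

For a quadratic cost in a network of at least six agents, a $5\times5$ linear system returns five consecutive step sizes after six cycles, in every dimension. The cost is determined after exactly $\max\{p+2,6\}$ cycles. For a family with $d$ parameters that $T_0$ gradient evaluations determine to first order, put $T_*=\max\{T_0,\lceil d/(p-1)\rceil\}$. With at least $\min\{p+1,T_*+4\}$ agents, the lifetime lies between $T_*$ and $T_*+4$. Thus no step size density prolongs privacy by more than a factor $p/(p-1)$, up to an additive constant, and logistic regression attains this factor. With one step size per coordinate, the lifetime is infinite.

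**Index Terms:** Decentralized optimization; ADMM; privacy; identifiability.

## I. Introduction

Let $N$ agents, arranged on a Hamiltonian cycle of a network, solve

$$\min_{x\in\mathbb R^p}\ \sum_{j=1}^N f_j(x),\tag{1}$$

where $f_j$ is built from the private data of agent $j$. In the incremental alternating direction method of multipliers (I-ADMM) of Ye et al. [1], a single token travels around the cycle. Its increments disclose one local gradient per visit. The variant PI-ADMM1 therefore randomizes the initial states and multiplies the step size at each visit by a private random number.

In [1], a mechanism is called private when its output does not determine its input. Theorem 2, Corollary 1 and Theorem 3 of [1] derive privacy at every horizon by showing that the eavesdropper has more unknowns than equations. This count does not use the fact that all gradients of an agent come from one function. In learning problems the form of that function is usually public, and only the data are secret. We ask how long privacy then survives.

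### A. Related Works

I-ADMM is a cyclic version of the random walk method in [2]. Privacy arguments by equation counting also appear in [3]. Random penalties are studied in [4], and coordinatewise random step sizes for gradient methods in [5].

On the negative side, vanishing message noise cannot make an asymptotically stable method differentially private [6]. Gade and Vaidya [7] demonstrate the reconstruction of local costs from a known gradient protocol, and Yu et al. [8] identify gradient information leaked by primal-dual methods. Closest to our question, Farokhi et al. [9] study the reconstruction of a quadratic utility from gradient iterates and propose random step sizes as a defence. We know of no sharp count of the observations needed to defeat continuously distributed private step sizes.

Our tools have the following precedents. Dimension counting for analytic identification problems is used by Sontag [10]. Passing from local to global uniqueness by further generic measurements is familiar from algebraic compressed sensing [11]. Those results do not apply directly, because here each visit adds an unknown, consecutive measurements are coupled, and the inputs come from feedback. The symmetry test in Section III is the condition for multiple secant equations [12]. Lemma 3 is an analogue, for coupled directions, of generic rank formulas for families of subspaces [13].

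### B. Motivation and Contributions

One might hope to strengthen PI-ADMM1 by choosing a better step size distribution. Under Assumptions 1 and 2 below, we show how little any such choice can achieve.

- For quadratic costs and $N\ge\min\{p+1,6\}$, we give a linear attack and prove that no attack needs fewer cycles. For $p\ge4$, random step sizes add no cycle of privacy to random initialization alone.
- For every analytic family with finite $T_0$ and $N\ge\min\{p+1,T_*+4\}$, we determine the lifetime to within four cycles. The attacks use only the two links of the target. The lower bounds hold even if all other agents collude.
- We show that coordinatewise step sizes prevent exact recovery at every finite horizon. They keep convergence when they are at least one and the penalty is at least three times the smoothness constant.

Section II sets up the model. Sections III and IV treat quadratic and general costs, Section V applies the results to the two learning problems of [1], and Section VI concludes.

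## II. Incremental ADMM with Step Size Perturbation

PI-ADMM1 has a public penalty $\rho>0$ and starts from $z=0$, $x_j=v_j$ and $y_j=\rho v_j$. (Algorithm 2 of [1] prints the opposite sign for $y_j$. We follow the sign used in its analysis.) Agents $1,\dots,N$ act in turn. The active agent draws a fresh step size $\gamma>0$ and computes

$$\begin{aligned}
x_j^+&=\arg\min_x\ f_j(x)+\langle y_j,z-x\rangle+\tfrac{\rho\gamma}{2}\|z-x\|^2,\\
y_j^+&=y_j+\rho\gamma\,(z-x_j^+),\\
z^+&=z+\tfrac1N\big[(x_j^+-y_j^+/\rho)-(x_j-y_j/\rho)\big].
\end{aligned}\tag{2}$$

I-ADMM is the case $v_j=0$, $\gamma=1$. We fix a target agent $i$.

**Assumption 1.** We have $N,p\ge2$. Each $f_j$ is real analytic, and $0\prec\nabla^2f_j\preceq L_jI$ for some $L_j<\rho$. The target has $f_i=f(\cdot\,;\theta)$, where $f$ is real analytic on $\mathbb R^p\times\Theta$ and $\Theta\subset\mathbb R^d$ is open and connected. Every member of this public family satisfies such a Hessian bound.

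**Assumption 2.** The parameter $\theta$, the vectors $v_j$ and all step sizes are independent and have densities. The costs of the other agents are fixed.

The condition $L_j<\rho$ is also required by the convergence theorem of [1].

### A. The View of the Eavesdropper

Put $u=y/\rho$ and $w=x-u$ for each agent. The token is the mean of the current vectors $w$.

From the first visit on, $y_j=\nabla f_j(x_j)$. The map $x\mapsto x-\nabla f_j(x)/\rho$ is the gradient of a strongly convex function, so it is an analytic diffeomorphism of $\mathbb R^p$. Hence $u=\varphi_j(w)$ for an analytic map with

$$D\varphi_j=(\rho I-\nabla^2f_j)^{-1}\nabla^2f_j\succ0.$$

The map $\varphi_j$ is injective and open, and it determines $\nabla f_j$. For the target we write $\varphi_\theta$.

Let $z_t$ be the token that the target receives at its $t$-th visit. Let $\gamma_t=1/\beta_t$ be its step size and $x_t,u_t,w_t$ its resulting state, with $u_0=v_i$ and $w_0=0$. Write $\Delta w_t=w_t-w_{t-1}$, and likewise $\Delta u_t$.

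The outgoing token is $z_t+\Delta w_t/N$. The eavesdropper therefore knows $w_t$ and $q_t:=z_t-w_t$. In these variables, a visit is described by

$$q_t=u_t+\beta_t\Delta u_t,\qquad u_t=\varphi_\theta(w_t),\qquad t\ge1.\tag{3}$$

**Definition 1.** An *explanation* of $T$ cycles is a choice of $\theta\in\Theta$, $v_i\in\mathbb R^p$ and positive step sizes that satisfies (3) for the observed $w_t,q_t$, $t\le T$.

- A quantity is *exposed* after $T$ cycles if, almost surely, it has the same value in all explanations.
- It is *hidden* after $T$ cycles if every Borel estimator equals it with probability zero. The estimator may use all tokens of these cycles, together with the costs and random numbers that all other agents used in them.
- The *lifetime* is the least $T$ after which the function $\nabla f_i$ is exposed.

Exposure requires no knowledge of the distributions in Assumption 2.

### B. Two Lemmas

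A nonzero real analytic function on a connected open set vanishes only on a null set [14]. Hence an analytic matrix has its maximal rank almost everywhere. We use both facts throughout.

The first lemma shows that the random numbers of the other agents supply the excitation that the eavesdropper needs.

**Lemma 1.** *Fix $\theta$ and $T\ge2$.*

1. *Almost surely, no coordinate of $\Delta u_t$ vanishes for any $t\ge2$.*
2. *If $N\ge\min\{p+1,T\}$, then $(w_1,\dots,w_T,\beta_2,\dots,\beta_T)$ has a density.*

*Proof.* See Appendix A. ∎

For $\delta\theta\in\mathbb R^d$, define

$$\psi(w)=\partial_\theta\varphi_\theta(w)\,\delta\theta=(\rho I-\nabla^2f(x;\theta))^{-1}\,\partial_\theta\nabla f(x;\theta)\,\delta\theta,\tag{4}$$

where $x=w+\varphi_\theta(w)$. Linearizing (3) with the observations fixed gives

$$(1+\beta_t)\psi(w_t)-\beta_t\psi(w_{t-1})+\delta\beta_t\,\Delta u_t=0,\qquad 2\le t\le T.\tag{5}$$

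**Lemma 2.** *Let $h(\theta,\beta_2,\dots,\beta_T)$ be an analytic map. Suppose that, almost surely, (5) has a solution $(\delta\theta,\delta\beta)$ along which the derivative of $h$ is nonzero. Then $h$ is hidden, and not exposed, after $T$ cycles.*

*Proof.* Let $F$ list $w_1,\dots,w_T$ and the random numbers of the other agents. It is an analytic function of $\theta$ and all random numbers, and it determines everything the estimator sees.

Extend a solution of (5) by $\delta\beta_1=0$ and $\delta v_i=(1+\beta_1)\psi(w_1)/\beta_1$, keeping the other agents' random numbers fixed. By (3),

$$w_t+(1+\beta_t)\varphi_\theta(w_t)-\beta_tu_{t-1}=z_t.$$

The left side has an invertible derivative in $w_t$, and $z_t$ depends on the target only through $w_1,\dots,w_{t-1}$. Induction gives $\delta w_t=0$ for all $t$. Thus the maximal rank of $D(F,h)$ exceeds the maximal rank $r$ of $DF$.

Near almost every point, $r$ components of $F$ and one component of $h$ can be completed to a coordinate system. By the constant rank theorem, $F$ depends there only on the first $r$ coordinates. For a Borel map $g$, the set $\{h=g(F)\}$ is therefore locally contained in a graph, and it is null by Fubini's theorem. Moving along the fibre of $F$ also gives explanations with different values of $h$. ∎

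## III. Reconstruction of Quadratic Costs

Let $f(x;\theta)=\frac12x^\top Ax-b^\top x$ with $\Theta=\{(A,b):0\prec A\prec\rho I\}$. Then $w=Ku+c$, where $K=\rho A^{-1}-I\succ0$ and $c=A^{-1}b$. Applying this affine map to (3) gives

$$Kq_t+c=w_t+\beta_t\Delta w_t,\qquad t\ge2.\tag{6}$$

These equations are linear in all the unknowns $K,c,\beta$. Moreover, the symmetry of $K$ eliminates $K$ and $c$ from any three of them:

$$\sum_{\text{cyclic }(r,s,t)}\langle w_r+\beta_r\Delta w_r,\ q_s-q_t\rangle=0.\tag{7}$$

We use the five triples

$$(2,3,4),\quad(2,3,6),\quad(2,4,5),\quad(4,5,6),\quad(2,4,6).\tag{8}$$

> **Algorithm 1: Reconstruction from $T\ge6$ cycles**
>
> 1. Compute $w_t$ and $q_t$ from the two links of the target.
> 2. For $\tau=0,\dots,T-6$, add $\tau$ to the indices in (8). Solve the resulting $5\times5$ system (7) for $\beta_{\tau+2},\dots,\beta_{\tau+6}$.
> 3. If $T\ge p+2$, solve (6) at $t=2,\dots,p+2$ for $K$ and $c$. Return $A=\rho(K+I)^{-1}$, $b=Ac$, $u_t=K^{-1}(w_t-c)$ and $x_t=w_t+u_t$.

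**Theorem 1.** *Let Assumptions 1 and 2 hold for the quadratic family, and let $N\ge\min\{p+1,6\}$. Then Algorithm 1 is correct almost surely, and it needs the fewest possible cycles:*

1. *The step sizes $\gamma_2,\dots,\gamma_T$ are exposed after $T\ge6$ cycles. The vector $(\gamma_2,\dots,\gamma_5)$ is hidden after five cycles.*
2. *The pair $(A,b)$ and all states from the first visit on are exposed after $\max\{p+2,6\}$ cycles. The pair $(A,b)$ is hidden after any smaller number.*

*Proof.* See Appendix B. ∎

**Remark 1.** The proof that $(A,b)$ is hidden for $p+1$ cycles never varies a step size. It therefore applies to random initialization with $\gamma\equiv1$. For $p\ge4$, step size perturbation gains no cycle over that scheme.

## IV. Privacy Analysis for General Costs

### A. Lifetime of PI-ADMM1

Let $T_0$ be the least $n$ such that, for some points $a_1,\dots,a_n$, the map

$$\theta\mapsto\big(\nabla f(a_1;\theta),\dots,\nabla f(a_n;\theta)\big)\tag{9}$$

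has an injective derivative at some $\theta$. We assume $T_0<\infty$, which excludes redundant parameters, and set

$$T_*=\max\left\{T_0,\ \left\lceil\frac d{p-1}\right\rceil\right\}.$$

By (5), a private step size conceals one direction per visit. These directions are determined by the evaluation points themselves, so they cannot be treated as independent of those points. The next lemma bounds the effect of this coupling. We write $a\wedge b=0$ for linear dependence of $a$ and $b$.

**Lemma 3.** *Let $V$ be a finite-dimensional space of analytic maps $U\to\mathbb R^p$, where $U\subset\mathbb R^p$ is open and connected. Let $R(n)$ be the maximal rank of evaluation of $V$ at $n$ points. For $T\ge2$ and almost every $(u_1,\dots,u_T)\in U^T$, the subspace*

$$V_T=\{\psi\in V:\ \psi(u_t)\wedge(u_t-u_{t-1})=0\ \text{ for }2\le t\le T\}$$

*has codimension at least $\min\{R(T-2),(p-1)(T-2)\}$.*

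*Proof.* Let $c(V,T)$ be the maximal codimension of $V_T$, which is attained almost everywhere. Put $V_1=V$. We prove by induction on $T$, for all $V$, that

$$c(V,T)\ge\min_{0\le n\le T-2}\big[R(n)+(p-1)(T-2-n)\big].\tag{10}$$

This is trivial for $T=2$, so let $T\ge3$. For a subspace $W$, write $W(a)=\{\psi(a):\psi\in W\}$. Call $W$ *full* if $W(a)=\mathbb R^p$ for some $a$, and hence for almost every $a$.

*Case 1: $V_{T-2}$ is full on a set of positive measure.* On that set, all of $V_1\supset\dots\supset V_{T-2}$ are full. Since $V_{t-1}$ does not depend on $u_t$, almost every such sequence has $V_{t-1}(u_t)=\mathbb R^p$ and $u_t\ne u_{t-1}$ for $2\le t\le T-1$. Each of these steps removes exactly $p-1$ dimensions. Thus $c(V,T)\ge(p-1)(T-2)$, which is the term $n=0$ of (10).

*Case 2: for almost every sequence, $V_{T-2}$ is not full.* Given $u_1,\dots,u_{T-2}$ and $u_T$, the subspace $V_{T-2}(u_T)$ is proper. For almost every $u_{T-1}$, it does not contain $u_T-u_{T-1}$. On $V_{T-2}$, the last constraint is then equivalent to $\psi(u_T)=0$. So, almost everywhere,

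$$V_T=(V^{u_T})_{T-1},\qquad V^a:=\{\psi\in V:\psi(a)=0\}.$$

For almost every $a$, the space $V^a$ has codimension $R(1)$, and its maximal evaluation rank at $n$ points is $R(n+1)-R(1)$. Fix such a point $u_T=a$ for which the displayed identity holds for almost every $(u_1,\dots,u_{T-1})$. The induction hypothesis for $V^a$ gives

$$c(V,T)\ge\min_{0\le n\le T-3}\big[R(n+1)+(p-1)(T-3-n)\big],$$

which implies (10).

Finally, $R$ is concave, because a generic point adds no more rank to $n$ generic points than it adds to $n-1$ of them. The minimum in (10) is therefore attained at $n=0$ or $n=T-2$. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $T_0<\infty$.*

1. *The function $\nabla f_i$ is hidden after $T$ cycles if $T<T_0$ or $(p-1)(T-1)<d$.*
2. *If $N\ge\min\{p+1,T_*+4\}$, it is exposed after $T_*+4$ cycles.*

*For such $N$, the lifetime lies between $T_*$ and $T_*+4$.*

*Proof.* See Appendix C. ∎

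**Remark 2.** For $T<T_0$, the proof varies neither $v_i$ nor a step size. So the unprotected I-ADMM already has lifetime at least $T_0$. Since $d\le pT_0$, under the condition of part 2 the two protections of PI-ADMM1 together gain at most

$$\lceil T_0/(p-1)\rceil+4$$

cycles, whatever their densities.

**Remark 3.** The conditions on $N$ serve only to apply Lemma 1.2. Suppose the predecessor of the target adds to each token an independent noise with a density, however small. Then each $z_t$, $t\ge2$, has a density given the past. The conclusion of Lemma 1.2, and hence Theorem 2.2, then holds for every $N\ge2$.

### B. Coordinatewise Step Sizes

The factor $p/(p-1)$ reflects the single direction concealed at each visit. To conceal all directions, we borrow the coordinatewise randomization of [5].

Replace $\gamma$ by a diagonal matrix $\Gamma$ whose entries are independent and have densities on $[1,\infty)$. In (2), the quadratic term becomes $\frac\rho2(z-x)^\top\Gamma(z-x)$, and the dual update becomes $y_j^+=y_j+\rho\Gamma(z-x_j^+)$. The token update and the communication cost are unchanged.

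**Theorem 3.** *Under Assumptions 1 and 2, this variant has the following properties.*

1. *Every nonconstant analytic function $h(\theta)$ is hidden after any finite number of cycles.*
2. *If $\rho\ge3\max_jL_j$ and $\sum_jf_j$ is bounded below, then $x_j-z\to0$ for all $j$, and $\sum_j\nabla f_j(z)\to0$.*

*Proof.* See Appendix D. ∎

Like the definition in [1], part 1 concerns exact recovery. It does not rule out accurate approximations.

## V. Examples

### A. Decentralized Ridge Regression

The least squares privacy experiment of [1] has $N=100$, $p=2$ and $\rho=10$, with uniformly distributed step sizes and initial states. Each agent has $m=30$ samples $(o_s,t_s)$ with independent entries uniform on $(0,1)$. Thus

$$A=\frac2m\sum_so_so_s^\top\preceq4I,\qquad b=\frac2m\sum_st_so_s.$$

When the $o_s$ span $\mathbb R^p$, we have $A\succ0$, and the map from the data to $(A,b)$ is a submersion. So $(A,b)$ has a density, and Theorem 1 applies to every agent.

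In exact arithmetic, the first 600 iterations therefore determine all 100 local costs up to additive constants, together with their multipliers. The attack simulated in [1], which does not use the quadratic form, fails to find the multipliers after 2000 iterations.

### B. Decentralized Logistic Regression

Let $\theta_s=t_so_s$ be the features multiplied by their labels $t_s=\pm1$. For a public $\lambda\ge0$, let

$$f(x;\theta)=\frac\lambda2\|x\|^2+\frac1m\sum_{s=1}^m\log\big(1+e^{-\langle\theta_s,x\rangle}\big),\qquad d=mp.$$

The Hessian bound holds, for example, if $\lambda>0$ and $\|\theta_s\|^2<4(\rho-\lambda)$. We use the exact update (2), whereas the logistic experiment of [1] uses a linearized one.

**Corollary 1.** *Let Assumptions 1 and 2 hold for this family. Then $T_0=m$ and $T_*=\lceil mp/(p-1)\rceil$. The unordered collection $\{\theta_1,\dots,\theta_m\}$ is hidden after $T_*$ cycles. If $N\ge\min\{p+1,T_*+4\}$, it is exposed after $T_*+4$ cycles.*

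*Proof.* Clearly $T_0\ge d/p=m$. With $\sigma(\tau)=1/(1+e^{-\tau})$, block $(r,s)$ of the derivative of (9) is

$$-\tfrac1m\big[\sigma(-\langle\theta_s,a_r\rangle)I-\sigma'(\langle\theta_s,a_r\rangle)\,\theta_sa_r^\top\big].$$

Take $\theta_s=se_1-e_2$ and $a_r=M(e_1+(r+\frac12)e_2)$ for $r,s\le m$. As $M\to\infty$, the block tends to $-I/m$ if $s\le r$ and to $0$ otherwise. The determinant is thus a nonzero analytic function on $\mathbb R^{mp}\times\mathbb R^{mp}$. It cannot vanish on all of $\Theta\times\mathbb R^{mp}$, so $T_0=m$.

By Theorem 2, it remains to show that $\nabla f$ almost surely determines the samples. Since $f(0;\theta)=\log2$, it determines $P(x)=\prod_s(1+e^{-\langle\theta_s,x\rangle})$.

For a direction $\xi$, the complex zeros of $\tau\mapsto P(\tau\xi)$ are the odd multiples of $\mathrm i\pi/\langle\theta_s,\xi\rangle$, taken over all $s$ with nonzero denominator. The zero nearest the origin gives the largest $|\langle\theta_s,\xi\rangle|$. Removing its progression and repeating gives all these numbers.

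Since $\mathbb R^p$ is not a finite union of proper subspaces, two data sets with the same $P$ agree up to order and signs. Changing the signs on a set $S$ multiplies $P$ by $\exp\langle\sum_{s\in S}\theta_s,x\rangle$. Almost surely, this factor is identically one only for $S=\emptyset$. ∎

The bound in Remark 2 is therefore attained, relative to $T_0$, up to the additive constant. For $m=30$, $p=2$ and $N\ge3$, the lifetime lies between 61 and 64 cycles.

## VI. Conclusions

Against an eavesdropper who knows the model, and under the stated assumptions, a scalar random step size prolongs the privacy of incremental ADMM by at most a factor $p/(p-1)$ and a few cycles. For quadratic costs the lifetime is exactly $\max\{p+2,6\}$, and the attack is linear. Coordinatewise step sizes remove this limit.

Our results assume exact observations and do not bound the conditioning of Algorithm 1. Theorem 2 proves uniqueness without giving an efficient attack. Passive attacks on networks smaller than our theorems require remain open.

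## Appendix A: Proof of Lemma 1

*Parametrization.* Let $s_j$ be the vector $w$ of agent $j$ after the first cycle. It solves

$$s_j+(1+\beta)\varphi_j(s_j)=z+\beta v_j.$$

Given the step sizes of the first cycle, the incoming token $z$ depends only on $v_1,\dots,v_{j-1}$. So $v\mapsto s$ is a triangular analytic diffeomorphism of $\mathbb R^{Np}$. Hence $s$ has a density, and it is independent of all later step sizes.

Describe each later step size by $\alpha=\gamma/(1+\gamma)\in(0,1)$. A later visit solves

$$\varphi_j(w^+)+\alpha w^+=(1-\alpha)\varphi_j(w)+\alpha z.\tag{11}$$

This equation has a unique solution for every $\alpha\in[0,1]$. At $\alpha=0$ the agent does not move. At $\alpha=1$ it moves to $x^+=z$.

Since $D\varphi_j+\alpha I\succ0$, the implicit function theorem shows that the states are analytic in $(s,\alpha)$, up to and including the boundary of the cube of step sizes. We will use the following consequence.

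> **(P)** A polynomial in finitely many states and their derivatives is almost surely nonzero, provided it is nonzero for one choice of $s$ and of values $\alpha\in[0,1]$.

Write $\bar s$ for the mean of the $s_j$.

*Part 1.* We have $\Delta u_t=\gamma_t(z_t-x_t)$. When all $\alpha=0$, we have $z_t-x_t=\bar s-s_i-\varphi_\theta(s_i)$. This vector is arbitrary because $N\ge2$. Apply (P) to each coordinate.

*Part 2.* For fixed $\beta_2,\dots,\beta_T>0$, equation (3) makes $(w_1,z_2,\dots,z_T)\mapsto(w_1,\dots,w_T)$ a diffeomorphism. A map that is almost everywhere a submersion takes densities to densities. By (P), it suffices to find one point where $(w_1,z_2,\dots,z_T)$ has a surjective derivative with respect to $s$ and the step sizes of the other agents.

Suppose first that $N\ge T$. Choose distinct agents $j_2,\dots,j_T$ other than $i$. For $t\ge3$, let agent $j_t$ use $\alpha=1$ between visits $t-1$ and $t$ of the target. Set every other $\alpha$ to zero. Then $w_1=s_i$, $z_2=\bar s$, and

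$$z_t=z_{t-1}+\tfrac1N\big[z_{t-1}-\nabla f_{j_t}(z_{t-1})/\rho-s_{j_t}\big],\qquad t\ge3.$$

Replace the coordinate $s_{j_2}$ by $\bar s$. The derivative with respect to $(s_i,\bar s,s_{j_3},\dots,s_{j_T})$ is block triangular, with diagonal blocks $I,I,-I/N,\dots,-I/N$.

Suppose next that $N\ge p+1$, and set all $\alpha=0$. The pair $(w_1,z_2)=(s_i,\bar s)$ is surjective in $s$. For $t\ge3$, consider the step size that agent $j\ne i$ uses between visits $t-1$ and $t$. It does not affect $w_1,z_2,\dots,z_{t-1}$. By (11),

$$\frac{\partial z_t}{\partial\alpha}=\frac1N\,D\varphi_j(s_j)^{-1}(\bar s-x_j),\qquad x_j=s_j+\varphi_j(s_j).$$

It remains to make these vectors span $\mathbb R^p$. Choose $p$ agents other than $i$. If $j$ is the $r$-th of them, set $x_j=-\varepsilon M_je_r$, where $M_j$ is the value of $D\varphi_j$ at the state $x_j=0$. Choose $s_i$ so that $\bar s=0$. The vectors are then $\varepsilon e_r/N+o(\varepsilon)$, and they span for small $\varepsilon>0$. ∎

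## Appendix B: Proof of Theorem 1

*The $5\times5$ system is nonsingular.* Fix $(A,b)$. The coefficient of $\beta_r$ in (7) is $\langle K\Delta u_r,q_s-q_t\rangle$. By (3), the determinant for the triples (8) is a polynomial in the true values of $u_1,\dots,u_6,\beta_2,\dots,\beta_6$.

To show that this polynomial is nonzero, we may replace $u$ by $K^{1/2}u$ and so assume $K=I$. We may also substitute any real values for the $\beta_t$. Take

$$(u_1,\dots,u_6)=(e_1,\,0,\,e_2,\,e_1,\,e_1+e_2,\,e_2),\qquad(\beta_2,\dots,\beta_6)=(0,-1,0,-1,0).$$

Then $(q_2,\dots,q_6)=(0,0,e_1,e_1,e_2)$, and the coefficient matrix is

$$\begin{pmatrix}1&0&0&0&0\\0&1&0&0&0\\0&0&1&0&0\\0&0&2&1&0\\-1&0&-1&0&1\end{pmatrix}.$$

Its determinant is one. By Lemma 1.2 with $T=6$, the system for $\tau=0$ is almost surely nonsingular.

For $\tau\ge1$, set all $\alpha=0$ in cycles $2,\dots,\tau+1$. The shifted system then coincides with an unshifted one. By (P), it is also almost surely nonsingular. Every explanation satisfies (7), so the step sizes are exposed.

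*The points $q_2,\dots,q_{p+2}$ are affinely independent.* Almost surely $A$ has distinct eigenvalues. Fix such an $A$. Let the target use $\alpha=1$ and the other agents $\alpha=0$. Then $x_t=z_t$ and $q_t=(Az_t-b)/\rho$ for $t\ge2$, and

$$z_{t+1}-z_t=\tfrac1N(I-A/\rho)(z_t-z_{t-1}),\qquad t\ge3.$$

The first difference $z_3-z_2=(w_2-s_i)/N$ is arbitrary, since $w_2$ depends only on $\bar s$. Choose it with a nonzero component along every eigenvector of $A$. The first $p$ differences are then independent, by the Vandermonde determinant.

By (P), affine independence holds almost surely. Hence (6) determines $K$ and $c$, which proves all the exposure claims.

*Lower bounds.* Use $(K,c)$ as coordinates on $\Theta$. Then $\psi=-K^{-1}(\delta K\,u+\delta c)$, and (5) becomes

$$\delta K\,q_t+\delta c=\delta\beta_t\,\Delta w_t,\qquad 2\le t\le T,\qquad\delta K=\delta K^\top.\tag{12}$$

If $T\le p+1$, the points $q_2,\dots,q_T$ lie in a hyperplane $\langle\nu,q\rangle=\eta$ with $\nu\ne0$. Then $\delta K=\nu\nu^\top$, $\delta c=-\eta\nu$, $\delta\beta=0$ solves (12). By Lemma 2, $(A,b)$ is hidden.

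If $T=5$, form the $p\times3$ matrices

$$Q=[\,q_t-q_2\,]_{t=3,4,5},\qquad Y=[\,\delta\beta_t\Delta w_t-\delta\beta_2\Delta w_2\,]_{t=3,4,5}.$$

Symmetry of $Q^\top Y$ imposes three linear conditions on four unknowns, so it holds for some $\delta\beta\ne0$.

Almost surely $Q$ has rank $\min\{p,3\}$, and we claim that $\ker Q\subset\ker Y$. This is trivial for $p\ge3$. For $p=2$, the matrix $Q^\top$ is injective, and $Qk=0$ implies $Q^\top Yk=Y^\top Qk=0$. Thus $YQ^\dagger Q=Y$, where $Q^\dagger$ is the pseudoinverse. The symmetric matrix

$$\delta K=YQ^\dagger+(YQ^\dagger)^\top-(Q^\dagger)^\top Q^\top YQ^\dagger$$

therefore satisfies $\delta K\,Q=Y$. Together with $\delta c=\delta\beta_2\Delta w_2-\delta K\,q_2$, it solves (12).

By Lemma 1.1, each $\Delta w_t=K\Delta u_t$ is nonzero, so $(\delta K,\delta c)\ne0$. Lemma 2 shows that both $(\gamma_2,\dots,\gamma_5)$ and $(A,b)$ are hidden after five cycles. The pair $(A,b)$ is then also hidden after fewer cycles. ∎

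## Appendix C: Proof of Theorem 2

*Part 1.* Let $h$ be the map (9) with $n=T_0$. Its derivative is injective at almost every $\theta$, and any estimator of $\nabla f_i$ gives one of $h$. By Lemma 2, it suffices to solve (5) with $\delta\theta\ne0$.

If $T<T_0$, then by (4) some $\delta\theta\ne0$ has $\psi(w_1)=\dots=\psi(w_T)=0$. Take $\delta\beta=0$.

Suppose instead that $(p-1)(T-1)<d$. By Lemma 1.1, $\Delta u_t\ne0$. So equation $t$ of (5) can be solved for $\delta\beta_t$ once $\delta\theta$ meets $p-1$ linear conditions. There are fewer than $d$ conditions in total.

*Part 2, countably many explanations.* Put $T=T_*+2$. On $\Omega=\Theta\times\mathbb R^{pT}\times\mathbb R^{T-1}$, define the analytic map

$$G(\theta,w_1,\dots,w_T,\beta_2,\dots,\beta_T)=(w_1,\dots,w_T,q_2,\dots,q_T),$$

with $q_t$ given by (3). The kernel of $DG$ is described by $\delta w=0$ and (5).

Choose $\theta$ at which $Dh$ is injective. Regard the maps (4) as functions of $u\in U=\varphi_\theta(\mathbb R^p)$. They form a space $V$ of dimension $d$ with $R(T_0)=d$.

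At $\beta=0$, equations (5) imply $\psi\in V_T$. Since $R(T_*)=d$ and $(p-1)T_*\ge d$, Lemma 3 gives $V_T=\{0\}$ for almost every $w_1,\dots,w_T$. Then $\delta\theta=0$, and hence $\delta\beta=0$. So $DG$ is injective at one point, and therefore outside a closed null set $Z\subset\Omega$.

We must also exclude false explanations that lie in $Z$. Let $n=\dim\Omega$. Since $G$ is locally Lipschitz, $G(Z)$ has zero $n$-dimensional Hausdorff measure. Near each point outside $Z$, the map $G$ is bi-Lipschitz onto its image. It follows that $G^{-1}(G(Z))$ is Lebesgue null.

By Assumption 2 and Lemma 1.2, the true point $\omega\in\Omega$ has a density. So, almost surely, the fibre $G^{-1}(G(\omega))$ misses $Z$. Each of its points is then isolated, and the fibre is countable. Every explanation gives a point of this fibre.

*Part 2, uniqueness.* Fix such an $\omega$, with true map $\varphi$. Consider a point of its fibre whose map is $\tilde\varphi\ne\varphi$. Write $(w,w',\beta)=(w_{T+1},w_{T+2},\beta_{T+2})$. If $\tilde\varphi$ also explains visit $T+2$, then

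$$\big[(1+\beta)\varphi(w')-\beta\varphi(w)-\tilde\varphi(w')\big]\wedge\big[\tilde\varphi(w')-\tilde\varphi(w)\big]=0.\tag{13}$$

Suppose this analytic equation held identically. Both maps are injective. So, for all $w\ne w'$, the line through $\varphi(w)$ and $\varphi(w')$ would equal the line through $\tilde\varphi(w)$ and $\tilde\varphi(w')$.

Since $\varphi$ is open and $p\ge2$, two choices of $w'$ give different lines through $\varphi(w)$. Both contain $\tilde\varphi(w)$. Hence $\tilde\varphi(w)=\varphi(w)$ for every $w$, a contradiction.

Thus (13) holds only on a null set of $(w,w',\beta)$. The union of these sets over the countable fibre is null. The set of runs that admit a false $\tilde\varphi$ is a projection of a Borel set, so it is Lebesgue measurable, and by Fubini's theorem it is null. By Lemma 1.2 for $T+2=T_*+4$ visits, it has probability zero. ∎

## Appendix D: Proof of Theorem 3

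*Part 1.* Equations (3), (5) and (11) hold with the diagonal matrices $\beta_t=\Gamma_t^{-1}$ and $\alpha=\Gamma(I+\Gamma)^{-1}$. We still have $D\varphi_j+\alpha\succ0$, so the proofs of Lemma 1.1 and Lemma 2 apply unchanged.

Almost surely no coordinate of $\Delta u_t$ vanishes. For every $\delta\theta$, equation (5) can therefore be solved for a diagonal $\delta\beta_t$. Since $Dh\ne0$ almost everywhere, Lemma 2 gives the claim.

*Part 2.* Consider the augmented Lagrangian

$$\mathcal L=\sum_j\Big[f_j(x_j)+\langle y_j,z-x_j\rangle+\tfrac\rho2\|z-x_j\|^2\Big].$$

After the first cycle, $y_j=\nabla f_j(x_j)$. Convexity and $L_j\le\rho/3$ then give

$$\mathcal L=\sum_jf_j(z)+\sum_jE_j,\qquad\tfrac\rho3\|z-x_j\|^2\le E_j\le\tfrac\rho2\|z-x_j\|^2.$$

In particular, $\mathcal L$ is bounded below. Since $\Gamma\succeq I$, the active agent satisfies

$$\|z-x_j^+\|\le\tfrac1\rho\|y_j^+-y_j\|\le\tfrac13\|x_j^+-x_j\|.$$

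By the triangle inequality, $\|z-x_j^+\|\le\frac12\|z-x_j\|$. The local update therefore lowers $\mathcal L$ by at least $(\frac\rho3-\frac\rho8)\|z-x_j\|^2$. The token update minimizes $\mathcal L$ over $z$, so it does not raise $\mathcal L$.

Consequently $z-x_j\to0$ along the active agents, and the increments of $x$, $y$ and $z$ tend to zero. Each agent is visited once in every $N$ iterations, so $z-x_j\to0$ for all $j$. Finally,

$$\sum_j\nabla f_j(x_j)=\sum_jy_j=\rho\sum_j(x_j-z)\to0.$$

The gradients are Lipschitz, so $\sum_j\nabla f_j(z)\to0$. ∎
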